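\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,theorem,cite,enumerate,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cc}{\mathcal{C}}
\allowdisplaybreaks

\title{The First-Order Optimal Download Cost of\\ Private Membership Aggregation with Many Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private membership aggregation (PMA), each of $M$ parties holds a subset of an alphabet of size $E$, replicated on $N$ databases. A user learns how many parties hold a secretly chosen element, but not which ones. Any $T$ databases of a party may collude, and other parties may tap $Y$ of its links. For parties that do not exchange data, Nomeir, Vithana and Ulukus download $M(\mu+1)$ symbols of at least $\log(M+1)$ bits each, where $\mu=\max(T,Y)<N$. We determine the optimal cost in this setting to first order. For fixed $N,T,Y$, and independent memberships whose probabilities are bounded away from $0$ and $1$, the optimal number of bits per party is
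\[
\frac{N}{N-Y}\log M+\Big(\frac{N}{N-\mu}-\frac{N}{N-Y}\Big)\min\Big\{\log M,\frac12\log E\Big\}+O(\log\log M),
\]
uniformly in $E$, with or without symmetric privacy. Thus, collusion has no first-order cost when $E=M^{o(1)}$, and its full cost is reached at $E\approx M^2$. The scheme has zero error, perfect privacy and answers of fixed length. The converse covers nonlinear one-round schemes. When the parties may first run a secure interactive set-up, we show that for fixed collusion and eavesdropping thresholds the optimal \emph{total} download is $\log M+O(\log\log M)$ bits.
\end{abstract}

\section{Introduction}
Many privacy-preserving tasks ask for a simple statistic of sets that belong to different owners. In private set intersection (PSI), the statistic is whether an element lies in all of the sets \cite{mppsi}. In $K$-PSI, it is whether the element lies in at least $K$ of them \cite{kpsi}. Nomeir, Vithana and Ulukus \cite{pma} introduced private membership aggregation (PMA), where the user obtains the exact count. In its symmetric version (SPMA), the user obtains nothing else.

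The schemes of \cite{pma} are based on private information retrieval (PIR) by cross subspace alignment (CSA) \cite{csa}. Suppose that $T$ databases within a party may collude (type I) and that $Y$ links of a party may be tapped, and put $\mu=\max(T,Y)$. Then, these schemes download $M(\mu+1)$ field symbols. When $T$ whole parties may collude (type II), a scheme in which the parties first secret-share their data downloads $N+\max(TN,Y)+1$ symbols. A symbol must be able to hold the count, so it has at least $L=\log(M+1)$ bits. No converse is given in \cite{pma}, and we know of no later improvement of these bounds. The quantum version in \cite{qpma} computes all counts and has no secret index.

Known capacity results suggest a natural target for type I. Each party can mask its membership bits with $L$-bit keys, and the user can retrieve one masked entry from each party. Symmetric PIR (SPIR) with collusion and eavesdropping has capacity $1-\mu/N$ \cite{spir,espir}, which leads to about $\frac{N}{N-\mu}L$ bits per party. Even non-symmetric retrieval of one of $E$ independently masked entries, with no eavesdropper, costs $(1+T/N+\dots+(T/N)^{E-1})L$ bits \cite{tpir}.

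We show that this target is not the optimum when $T>Y$ and $E$ is polynomially smaller than $M^2$. The $E$ masked entries of a party can be encoded so that all but about $\frac12\log E$ of their bits are the \emph{same for every entry}, while each single entry remains perfectly masked. Only the remaining bits have to be retrieved privately. We prove a matching converse, including the constant $\frac12$. This characterization is our main result. We also find the first-order cost of type II, where the scheme is a combination of standard tools.

Several ingredients come from earlier work. Zero-sum masks were used for PMA in \cite{pma}, and our retrieval step is the usual linear SPIR scheme \cite{spir,espir}. Without the secret index, the problem is the private simultaneous messages problem \cite{fkn} for the Hamming weight; see \cite{hw,bcpp} for recent bounds on symmetric functions in that model. Chinese remaindering over small primes is used in \cite{aik,bcpp}. The plurality vote in our encoder, and the information bound behind our converse, come from random access codes \cite{almo,antv}. The converse also uses distribution switching \cite{dpp} and Han's averaging argument \cite{han}. Our contribution is the encoding just described and the lower bound that matches it.

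\section{Problem Formulation}\label{sec:model}
There are $M\ge2$ parties with $N$ databases each. Party $i$ has an incidence vector $X_i=(X_{i1},\dots,X_{iE})\in\{0,1\}^E$, which all of its databases store. We write $X$ for the collection of these vectors and $X^k=(X_{1k},\dots,X_{Mk})$ for the $k$th column. The bits are independent, with
\begin{align}
\mathbb{P}(X_{ik}=1)=p_k\in[p,1-p]\label{prior}
\end{align}
for some $0<p\le\frac12$. This assumption is needed only for the lower bounds. The user has a uniform index $\theta\in[E]$ and wants $\kappa=\sum_iX_{i\theta}$. All random variables are discrete, $\log$ has base $2$, and $L=\log(M+1)$.

The user sends a query $Q_{ij}$ to database $j$ of party $i$ and receives an answer $A_{ij}$, in a single round. We write $Q$ and $A$ for all queries and answers, and $A_i$ and $A_{-i}$ for the answers of party $i$ and of the other parties. For $\cj\subseteq[N]$, the queries and answers of the databases $\cj$ of party $i$ are $Q_{i\cj}$ and $A_{i\cj}$. A PMA scheme must be correct and must hide which parties hold the element:
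\begin{align}
H(\kappa|\theta,Q,A)&=0,\label{correct}\\
I(X^\theta;Q,A|\theta,\kappa)&=0.\label{blind}
\end{align}
Condition \eqref{blind} is the blind estimation requirement of \cite{pma}, written for the whole view of the user, which includes its own queries. An SPMA scheme must satisfy the stronger condition
\begin{align}
I(X;Q,A|\theta,\kappa)=0.\label{sym}
\end{align}
We measure the download cost in bits,
\begin{align}
D=\sum_{i=1}^MD_i,\qquad D_i=\sum_{j=1}^NH(A_{ij}|\theta),
\end{align}
and $D^*$ denotes its infimum over the schemes of a given kind. As in \cite{pma}, this cost excludes the upload and the communication among the parties.

In \emph{type I}, the parties exchange no data. They all know a common random variable $S$. The databases of party $i$ also share private randomness $R_i$, as they do in the SPMA type I scheme of \cite{pma}. The variables $(\theta,Q),X,S,R_1,\dots,R_M$ are independent, and $A_{ij}$ is a function of $(Q_{ij},X_i,S,R_i)$. For given $T\ge1$ and $Y\ge0$, and all $i\ne i'$, we require
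\begin{align}
I(\theta;Q_{i\cj})&=0,&&|\cj|\le T,\label{coll}\\
I(Z;Q_{i\cj},A_{i\cj}|S,X_{i'})&=0,&&|\cj|\le Y,\quad Z\in\{\theta,X_i,\kappa\}.\label{eve}
\end{align}
Note that the eavesdropper is a party and therefore knows $S$. We put
\begin{align}
\mu=\max(T,Y),\qquad \gamma_t=\frac{N}{N-t}\quad(0\le t<N).
\end{align}

In \emph{type II}, the parties first run a set-up protocol over private channels, which may be interactive. Let $\Sigma_i$ be everything that party $i$ knows after the set-up, including $X_i$. The pair $(\theta,Q)$ is independent of $(X,\Sigma_1,\dots,\Sigma_M)$, and $A_{ij}$ is a function of $(Q_{ij},\Sigma_i)$. The queries to any $T\ge1$ whole parties must be jointly independent of $\theta$. As in \cite{pma}, the data are protected against each single party. Specifically, for every $i$ and every set $\mathcal{Y}$ of at most $Y$ links in the system,
\begin{align}
I(X;\Sigma_i|X_i)=0,\qquad I(\theta,X;Q_{\mathcal{Y}},A_{\mathcal{Y}}|\Sigma_i)=0.\label{sec2}
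\end{align}
Here, $Y$ corresponds to $\max_iY_i$ in \cite{pma}.

\section{Main Results}
\begin{theorem}\label{thm:main}
Consider a type I system with $N>\mu$ that satisfies \eqref{prior}. For all $M\ge2$ and $E\ge1$, each of $D^*_{\text{PMA-I}}$ and $D^*_{\text{SPMA-I}}$ equals
\begin{align}
M\Big(\gamma_YL+(\gamma_\mu-\gamma_Y)\min\Big\{L,\frac12\log E\Big\}+O(\log L)\Big),\label{mainformula}
\end{align}
where the implied constant depends only on $N$ and $p$. The upper bound is attained by an SPMA scheme with answers of fixed length.
\end{theorem}

\begin{theorem}\label{thm:finite}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon=\sqrt{NL/(pE)}$. Then,
\begin{align}
D^*_{\text{SPMA-I}}&\le M\min\big\{(\mu+1)L,\ \gamma_\mu L+N\log(2N)\big\},\label{finup}\\
D^*_{\text{PMA-I}}&\ge M\max\big\{\gamma_YL,\ \gamma_\mu L-\gamma_\mu\log(1+(M+1)\varepsilon)\big\}.\label{finlow}
\end{align}
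Suppose in addition that $N=\mu+1$, or that $M+1=q^{N-\mu}$ for a prime power $q\ge N$. If $Y\ge T$, both optimal costs are exactly $M\gamma_\mu L$ for every $E$. If $Y<T$, both converge to this value as $E\to\infty$ with the other parameters fixed.
\end{theorem}

\begin{theorem}\label{thm:two}
Consider a type II system with $M\ge3$ that satisfies \eqref{prior}. Take integers $1\le\nu\le N$ and $\ell\ge1$ such that $n=\ell+\nu+\max(\nu T,Y)\le\nu M$. Take a prime power $q\ge n+\ell$ with $q^\ell\ge M+1$. Then,
\begin{align}
L\le D^*_{\text{PMA-II}}\le D^*_{\text{SPMA-II}}\le n\log q.
\end{align}
In particular, for fixed $T,Y$ and any $N\ge1$, both optimal costs are $L+O(\log L)$ as $M\to\infty$.
\end{theorem}

\begin{remark}
Let $M\to\infty$ with $\log E/\log M\to\alpha$. By Theorem~\ref{thm:main}, the optimal type I cost divided by $ML$ tends to $\gamma_Y+(\gamma_\mu-\gamma_Y)\min(1,\alpha/2)$. The corresponding value in \cite[Theorems 1 and 2]{pma} is at least $\mu+1$. Our value is strictly smaller, except when $N=\mu+1$ and either $Y\ge T$ or $\alpha\ge2$. In those cases, Theorem~\ref{thm:main} shows that $\mu+1$ cannot be improved.
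\end{remark}

\begin{remark}
The gain does not require additional databases. For $N=10$, $T=9$ and $Y=0$, both \cite{pma} and capacity-achieving SPIR on masked entries use about $10L$ bits per party. To first order, the optimum is $L$ for $E=M^{o(1)}$, $5.5L$ for $E=M$, and $10L$ for $E\ge M^2$. In particular, the optimal cost depends on $E$, although the bounds of \cite{pma} do not.
\end{remark}

\begin{remark}
The choice $\nu=N$, $\ell=1$ in Theorem~\ref{thm:two} gives the number of symbols in \cite[Theorem 3]{pma}. For fixed $N,T,Y$ and large $M$, the optimum is smaller by the factor $N+\max(TN,Y)+1$, to first order. Collusion inside one party is covered by type II with $T=1$. Hence, Theorem~\ref{thm:two} also applies to type I collusion if a secure exchange of data is permitted.
\end{remark}

\section{Proposed Schemes}
We first recall a linear retrieval procedure. We then reduce SPMA type I to an encoding problem for a single party, and solve that problem. The type II scheme comes last. Every scheme below is an SPMA scheme, and hence also a PMA scheme.

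\subsection{Retrieval from One Party}\label{sec:ret}
Let $0\le t<N$. Suppose that the databases of a party hold $V_1,\dots,V_E$, which take values in a finite set $\cv$. Embed $\cv$ in $\F_q^{N-t}$, where $q\ge N$. Let $\Upsilon$ be an $(N-t)\times N$ Vandermonde matrix with distinct evaluation points, and let $e_u$ be the $u$th unit vector. For each $k\in[E]$ and $u\in[N-t]$, the user independently draws a uniform solution $Q^{k,u}\in\F_q^N$ of
\begin{align}
\Upsilon Q^{k,u}=\one(k=\theta)\,e_u.
\end{align}
Database $j$ receives the $j$th coordinates of these vectors. The party privately draws a fresh uniform $Z\in\ker\Upsilon$, and database $j$ returns the $j$th coordinate of
\begin{align}
\sum_{k,u}V_k(u)\,Q^{k,u}+Z.\label{retanswer}
\end{align}
We call this \emph{retrieval with threshold $t$}. A single message $C$ that does not depend on $\theta$ needs no query: the party returns a fresh uniform solution $a\in\F_q^N$ of $\Upsilon a=C$. We call this \emph{sending with threshold $t$}.

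\subsection{Proposed Scheme for PMA and SPMA Type I}\label{sec:scheme1}
A \emph{split encoding modulo $m$} consists of the following objects:
\begin{itemize}
\item a random variable $\Omega$, which determines keys $K_1,\dots,K_E\in\Z_m$;
\item a randomized encoder, which maps $x\in\{0,1\}^E$ and $\Omega$ to a \emph{common part} $C\in\cc$ and \emph{indexed parts} $V_1,\dots,V_E\in\cv$;
\item a fixed function $\Psi:\cc\times\cv\to\Z_m$.
\end{itemize}
For every $k$, they must satisfy
\begin{align}
&\Psi(C,V_k)=x_k+K_k\pmod m,\label{E1}\\
&\text{the distribution of $(C,V_k)$ does not depend on $x$.}\label{E2}
\end{align}
The distribution in \eqref{E2} is over both $\Omega$ and the randomness of the encoder.

Take such an encoding with $m\ge M+1$, and let $S=(\Omega_2,\dots,\Omega_M)$ consist of independent copies of $\Omega$. Party $i\ge2$ uses $\Omega_i$ and its private randomness to encode $X_i$ as $(C_i,V_{i1},\dots,V_{iE})$, with keys $K_{ik}$. Party $1$ forms
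\begin{align}
V_{1k}=X_{1k}-\sum_{i=2}^MK_{ik}\in\Z_m.
\end{align}
Each party $i\ge2$ sends $C_i$ with threshold $Y$. The user retrieves $V_{i\theta}$ from every party with threshold $\mu$. All of these procedures use independent randomness. The user outputs
\begin{align}
V_{1\theta}+\sum_{i=2}^M\Psi(C_i,V_{i\theta})=\kappa\pmod m.\label{decode}
\end{align}

\begin{remark}\label{rem:basic}
The \emph{basic encoding} has $m=M+1$, one uniform key $K$, no common part, and $V_k=x_k+K$. It gives the upper bounds of Theorem~\ref{thm:finite}. A bit of the common part costs $\gamma_Y$, and a bit of the indexed part costs $\gamma_\mu$. The aim is therefore to move as many bits as possible into the common part.
\end{remark}

\subsection{Proposed Split Encoding}\label{sec:split}
We mask each bit modulo a small number $h$. Converting the result to a larger modulus requires lifting it from $\Z_h$ to the integers, and the lift is wrong if the addition has wrapped around. We write the large modulus as a product of small ones, and give each factor its own wrap-around point. The masks are chosen so that, over all $E$ entries, at most one factor is affected. Only that factor needs a correction that depends on $k$.

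Let $r\ge2$ and $b\ge2+3r\sqrt E\ln E$ be integers, and put $h=2rb$. Let $h,m_0,\dots,m_{r-1}$ be pairwise coprime, where $m_j=1$ is allowed, and put $m=h\prod_jm_j$. For $j\in\Z_r$, define the \emph{cut} $c_j=2bj\in\Z_h$. For $u\in\Z_h$, let $\langle u\rangle_j\in\{0,\dots,h-1\}$ be the residue of $u-c_j$.

\subsubsection*{Step 1: Masking}
Lemma~\ref{lem:cut} constructs a random variable $\Omega_0$, which contains masks $U_1,\dots,U_E\in\Z_h$, and a randomized rule that selects $\Lambda\in\Z_r$ from $(x,\Omega_0)$. With $y_k=x_k+U_k\in\Z_h$, they have the following properties for every $k$:
\begin{align}
&y_k=c_j\ \text{ implies }\ \Lambda=j,\label{C1}\\
&\text{the distribution of $(y_k,\Lambda)$ does not depend on $x$.}\label{C2}
\end{align}

\subsubsection*{Step 2: Common and Indexed Parts}
Let $\Omega=(\Omega_0,B_0,\dots,B_{r-1})$, where the $B_j\in\Z_{m_j}$ are uniform and independent of each other and of $\Omega_0$. The encoder privately draws a uniform $\Delta\in\Z_{m_\Lambda}$ and forms
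\begin{align}
C(j)&=B_j+\one(j=\Lambda)\Delta\in\Z_{m_j},\qquad j\in\Z_r,\\
G_k&=h\,\one(x_k=1,\ y_k=c_\Lambda)-\Delta\in\Z_{m_\Lambda},\qquad k\in[E].
\end{align}
It outputs $C=(C(0),\dots,C(r-1))$ and $V_k=(y_k,\Lambda,G_k)$.

\subsubsection*{Decoding Structure}
By the Chinese remainder theorem, the following congruences, for all $j$, define $K_k$ and $\Psi(C,V_k)$ in $\Z_m$:
\begin{align}
K_k&\equiv U_k\pmod h,& K_k&\equiv\langle U_k\rangle_j+B_j\pmod{m_j},\\
\Psi(C,V_k)&\equiv y_k\pmod h,& \Psi(C,V_k)&\equiv\langle y_k\rangle_j+C(j)+\one(j=\Lambda)G_k\pmod{m_j}.
\end{align}

\begin{remark}
The joint distribution of $(y_1,\dots,y_E,\Lambda)$ may depend on $x$. This is harmless, because the retrieval procedure reveals only one indexed part. Requiring \eqref{C2} for one $k$ at a time is what allows $h$ to be close to $\sqrt E$.
\end{remark}

\subsection{Proposed Scheme for PMA and SPMA Type II}\label{sec:scheme2}
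The parties securely compute shares of the digits of every count. The user then retrieves the digits of one count by a polynomial form of CSA \cite{csa}, with queries packed as in \cite{fy}. We use the following case of the theorem of Ben-Or, Goldwasser and Wigderson \cite{bgw}. Suppose that $M\ge3$ parties follow the protocol and have private channels. Then, they can compute any function of finite inputs, with a separate output for each party, so that the distribution of each party's view, given all inputs, depends only on that party's input and output.

Take the parameters of Theorem~\ref{thm:two} and put $t=\max(\nu T,Y)$. Select $n$ databases, at most $\nu$ from each party. The other databases are not used. Fix distinct $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_\ell\in\F_q$. Represent each count $\sum_iX_{ik}$ by digits $(\kappa_{k1},\dots,\kappa_{k\ell})\in\F_q^\ell$.

\subsubsection*{Step 1: Set-Up}
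Let $f_{ku}$ be a uniform polynomial of degree at most $\nu$ with $f_{ku}(\beta_u)=\kappa_{ku}$. Let $Z$ be a uniform polynomial of degree less than $n$ that vanishes at every $\beta_u$. These choices are independent. Using \cite{bgw}, the parties deliver $Z(\alpha_s)$ and all $f_{ku}(\alpha_s)$ to the owner of database $s$. The random coefficients are sums of uniform contributions, which the parties supply as additional inputs.

\subsubsection*{Step 2: Queries and Answers}
The user independently draws uniform polynomials $g_{ku}$ of degree less than $\ell+t$ with $g_{ku}(\beta_{u'})=\one(k=\theta,\,u'=u)$ for all $u'$. Database $s$ receives all $g_{ku}(\alpha_s)$ and returns $\Phi(\alpha_s)$, where
\begin{align}
\Phi=\sum_{k,u}f_{ku}\,g_{ku}+Z.
\end{align}

\subsubsection*{Decoding Structure}
The degree of $\Phi$ is at most $\nu+\ell+t-1=n-1$. The user interpolates $\Phi$ and reads off $\Phi(\beta_u)=\kappa_{\theta u}$ for $u\in[\ell]$.

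\section{Conclusions}
For a fixed number of databases per party, fixed thresholds and data satisfying \eqref{prior}, we found the leading term of the optimal download cost of all four PMA variants as the number of parties grows. Without an exchange of data, only about $\min(\log M,\frac12\log E)$ bits per party have to be retrieved privately, and this amount is necessary. Symmetric privacy has no first-order cost in either type. The second-order term, and the optimal type I cost when all databases of a party collude, remain open.

\section{Appendix: Proofs}
Lemmas~\ref{lem:ret} and~\ref{lem:red} establish the reduction to split encodings. Lemmas~\ref{lem:plur}--\ref{lem:split} construct the encoding and give the upper bound of Theorem~\ref{thm:main}. Lemmas~\ref{lem:switch}--\ref{lem:conv} give the type I converse, after which we complete Theorems~\ref{thm:main} and~\ref{thm:finite}. Lemmas~\ref{lem:switch} and~\ref{lem:two} give Theorem~\ref{thm:two}.

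\begin{lemma}\label{lem:ret}
Retrieval with threshold $t$ has the following properties.
\begin{enumerate}[(a)]
\item Any $t$ queries are jointly independent of $\theta$.
\item Given $\theta$, all queries and all messages, any $t$ answers are jointly uniform.
\item Under the same conditioning, the distribution of the answers depends only on $V_\theta$, and the answers determine $V_\theta$.
\end{enumerate}
The total answer length can be made at most $\gamma_t\log|\cv|+N\log(2N)$. It can be made exactly $\gamma_t\log|\cv|$ if $|\cv|=q^{N-t}$ for a prime power $q\ge N$. There is also a variant of length $(t+1)\log|\cv|$. Properties (b) and (c) and the length bounds hold for sending as well.
\end{lemma}

\begin{Proof}
Any $N-t$ columns of $\Upsilon$ form an invertible matrix. Hence, the projection of a coset of $\ker\Upsilon$ onto any $t$ coordinates is a bijection onto $\F_q^t$. This gives (a). Multiplying \eqref{retanswer} by $\Upsilon$ gives $V_\theta$. Since $Z$ is fresh, the answer vector is uniform on the coset $\{a:\Upsilon a=V_\theta\}$. This gives (b) and (c). The same argument applies to sending.

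The length is $N\log q$. In general, take $\log q=\max\{\lceil\log N\rceil,\lceil\log|\cv|/(N-t)\rceil\}$. For the variant, use only $t+1$ databases, work over the ring $\Z_{|\cv|}$, and take $\Upsilon=(1,\dots,1)$. The bijection above still holds.
\end{Proof}

\begin{lemma}\label{lem:red}
For any split encoding with $m\ge M+1$, the scheme of Section~\ref{sec:scheme1} is an SPMA type I scheme, and
\begin{align}
D\le(M-1)\big(\gamma_Y\log|\cc|+\gamma_\mu\log|\cv|\big)+\gamma_\mu\log m+2MN\log(2N).\label{redcost}
\end{align}
\end{lemma}

\begin{Proof}
Identity \eqref{decode} follows from \eqref{E1}. It determines $\kappa$ because $m\ge M+1$. Lemma~\ref{lem:ret} gives \eqref{coll} and \eqref{redcost}.

Let $|\cj|\le Y$. By Lemma~\ref{lem:ret}(a), $Q_{i\cj}$ is independent of $(\theta,X,S)$. Both thresholds are at least $Y$, so by Lemma~\ref{lem:ret}(b), $A_{i\cj}$ is uniform given $(\theta,Q,X,S)$. Thus, $(Q_{i\cj},A_{i\cj})$ is independent of $(\theta,X,S)$, which implies \eqref{eve}.

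Finally, condition on $(\theta,Q,X)$. The pairs $(C_i,V_{i\theta})$, $i\ge2$, are independent, and by \eqref{E2} their distributions do not depend on $X$. By \eqref{decode}, $V_{1\theta}$ is a function of these pairs and $\kappa$. By Lemma~\ref{lem:ret}(c), $A$ is generated from these pairs and $V_{1\theta}$ by a fixed channel. Therefore, the conditional distribution of $A$ depends on $X$ only through $\kappa$. Since $(\theta,Q)$ is independent of $X$, \eqref{sym} follows.
\end{Proof}

\medskip
For $\phi\in[0,1]$, let $\pi_\phi$ be the following distribution on $\Z_r^2$. With probability $\phi$, the two coordinates are independent and uniform. Otherwise, they are equal and uniform. Note that $\pi_\phi$ is affine in $\phi$. Put $\rho_0=1/(3r\sqrt E)$.

\begin{lemma}\label{lem:plur}
Let $r\ge2$, and let $J_1,\dots,J_E$ be independent and uniform on $\Z_r$. There is $\rho\in[\rho_0,1]$ such that, for every $z\in\{0,1\}^E$, a randomized rule selects $\Lambda\in\Z_r$ with $(J_k,\Lambda)\sim\pi_{1-\rho}$ when $z_k=0$, and $(J_k,\Lambda)\sim\pi_1$ when $z_k=1$.
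\end{lemma}

\begin{Proof}
Let $J'_k=J_k$ if $z_k=0$, and let $J'_k$ be a fresh uniform element otherwise. Let $\Lambda$ be a most frequent value among $J'_1,\dots,J'_E$, with ties broken uniformly. If $z_k=1$, then $\Lambda$ is uniform and independent of $J_k$.

Let $n_j$ be the number of indices $k$ with $J'_k=j$. The distribution of $(J'_k,\Lambda)$ is the same for all $k$ and $z$, and it is invariant under applying a permutation of $\Z_r$ to both coordinates. Also, $\mathbb{P}(J'_k=\Lambda)=\mathbb{E}[\max_jn_j]/E\ge1/r$. Hence, this distribution is $\pi_{1-\rho}$, where $\rho\in[0,1]$ is given by
\begin{align}
\rho E(1-1/r)=\mathbb{E}[\max_jn_j]-E/r.\label{rhodef}
\end{align}
Put $W=n_0-E/r$ and $v=\mathbb{E}W^2=\frac Er(1-\frac1r)\le E/4$. The left side of \eqref{rhodef} is $\rho rv$, and the right side is at least $\mathbb{E}W^+=\frac12\mathbb{E}|W|$. The centered binomial variable $W$ has $\mathbb{E}W^4\le v+3v^2$. H\"older's inequality then gives
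\[
\mathbb{E}|W|\ge\frac{(\mathbb{E}W^2)^{3/2}}{(\mathbb{E}W^4)^{1/2}}\ge\frac{v}{\sqrt{1+3v}}.
\]
Thus, $\rho\ge1/(2r\sqrt{1+3E/4})\ge\rho_0$.
\end{Proof}

\begin{lemma}\label{lem:cut}
Let $r\ge2$ and $b\ge2+3r\sqrt E\ln E$ be integers, and let $h=2rb$. There are a random variable $\Omega_0$, drawn independently of $x$ and containing $U_1,\dots,U_E\in\Z_h$, and a randomized rule for $\Lambda$, such that \eqref{C1} and \eqref{C2} hold.
\end{lemma}

\begin{Proof}
Define $\phi_0=0$ and $\phi_t=\min\{1,e^{(t-1)\rho_0}/E\}$ for $t\ge1$. This sequence is nondecreasing. With $\rho$ as in Lemma~\ref{lem:plur}, it satisfies
\begin{align}
\phi_1=1/E,\qquad\phi_{b-1}=\phi_b=1,\qquad\phi_{t+1}-\phi_t\le\rho\,\phi_{t+1}\quad(t\ge1).\label{phi}
\end{align}
The second property holds because $(b-2)\rho_0\ge\ln E$, and the third because $\phi_t/\phi_{t+1}\ge e^{-\rho_0}\ge1-\rho$.

We first construct random \emph{levels} $\tau_k\in\{0,\dots,b-1\}$ and \emph{labels} $J_k\in\Z_r$, together with a rule for $\Lambda$ that depends on a vector $z\in\{0,1\}^E$. The levels and labels will not depend on $z$, and for every $k$ we will have
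\begin{align}
\tau_k\text{ is uniform, and given }\tau_k=t,\quad(J_k,\Lambda)\sim\pi_{\phi_{t+z_k}}.\label{level}
\end{align}
Choose one of the following cases at random. Their probabilities add up to one.
\begin{enumerate}[1)]
\item For each $t\in\{1,\dots,b-2\}$, with probability $1/b$, all levels equal $t$. With conditional probability $1-\phi_{t+1}$, all labels and $\Lambda$ equal one uniform element. Otherwise, the labels are independent and uniform. In that event, $\Lambda$ follows the rule of Lemma~\ref{lem:plur} with probability $\lambda_t=(\phi_{t+1}-\phi_t)/(\rho\phi_{t+1})$, and is a fresh uniform element with the remaining probability. By \eqref{phi}, $\lambda_t\in[0,1]$.
\item With probability $1/b$, a uniformly chosen index $k^*$ has level $0$, and all other indices have level $b-1$. The labels are independent and uniform. If $z_{k^*}=0$, then $\Lambda=J_{k^*}$. Otherwise, $\Lambda$ is a fresh uniform element.
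\item With probability $(1-1/E)/b$, all levels are $0$, and all labels and $\Lambda$ equal one uniform element.
\item With probability $1/(Eb)$, all levels are $b-1$, and all labels and $\Lambda$ are independent and uniform.
\end{enumerate}

We now check \eqref{level} for a fixed $k$. A level $1\le t\le b-2$ arises only in case 1. There, $(J_k,\Lambda)\sim\pi_\phi$, with $\phi=\phi_{t+1}$ if $z_k=1$ and $\phi=\phi_{t+1}(1-\lambda_t\rho)=\phi_t$ if $z_k=0$.

Level $0$ has probability $1/(Eb)$ from case 2 and $(1-1/E)/b$ from case 3, for a total of $1/b$. If $z_k=0$, then $\Lambda=J_k$ in both cases, which gives $\pi_0$. If $z_k=1$, the pair is independent in case 2 and equal in case 3, which gives $\pi_{1/E}=\pi_{\phi_1}$.

Level $b-1$ has probability $(1-1/E)/b$ from case 2 and $1/(Eb)$ from case 4, again for a total of $1/b$. In both cases the pair has distribution $\pi_1$, as required by $\phi_{b-1}=\phi_b=1$. This proves \eqref{level}.

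Next, draw an independent uniform sign $\sigma$, and set, for all $k$,
\begin{align}
(U_k,z_k)=\begin{cases}(2bJ_k+\tau_k,\ x_k),&\sigma=+1,\\ (2bJ_k-1-\tau_k,\ 1-x_k),&\sigma=-1.\end{cases}
\end{align}
Let $\Omega_0$ consist of $\sigma$, the choice of case (including the branch that fixes the labels in case 1), the levels, the labels and the masks. None of these depends on $x$. For either sign,
\[
y_k=2bJ_k+o_k,\qquad o_k=\sigma(\tau_k+z_k).
\]
By \eqref{level}, the offset $o_k$ is uniform on $\{-b+x_k,\dots,b-1+x_k\}$, and given $o_k=o$, we have $(J_k,\Lambda)\sim\pi_{\phi_{|o|}}$.

If $y_k=c_j$, then $o_k=0$ and $J_k=j$. Since $\phi_0=0$, we have $\Lambda=j$ with probability one. This is \eqref{C1}.

The distribution of $(y_k,\Lambda)$ just described depends on $x$ at most through $x_k$. Changing $x_k$ from $0$ to $1$ only replaces the offset $-b$ by the offset $b$. Since $\phi_b=1$, at either of these offsets $J_k$ and $\Lambda$ are independent and uniform. As $2bJ_k+b=2b(J_k+1)-b$ in $\Z_h$, both offsets give the same distribution of $(y_k,\Lambda)$. This is \eqref{C2}.
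\end{Proof}

\begin{lemma}\label{lem:split}
The construction in Section~\ref{sec:split} is a split encoding. If $E\le(M+1)^2$, its parameters can be chosen so that $m\ge M+1$ and
\begin{align}
\log|\cv|\le\tfrac12\log E+O(\log L),\qquad\log|\cc|\le L-\tfrac12\log E+O(\log L),\qquad\log m\le L+O(\log L),\label{sizes}
\end{align}
with absolute constants. Moreover, the upper bound in Theorem~\ref{thm:main} holds for every $E$.
\end{lemma}

\begin{Proof}
For all $j$ and $k$, the following identity holds over the integers:
\[
\langle y_k\rangle_j+h\,\one(x_k=1,\ y_k=c_j)=\langle U_k\rangle_j+x_k.
\]
For $j\ne\Lambda$, the indicator vanishes by \eqref{C1}, and $C(j)=B_j$. For $j=\Lambda$, we have $C(j)+G_k=B_j+h\,\one(x_k=1,\,y_k=c_j)$. In both cases, $\Psi(C,V_k)\equiv x_k+K_k\pmod{m_j}$. The same congruence holds modulo $h$, so \eqref{E1} follows.

Given $(x,\Omega_0,\Lambda)$, the map $(B_0,\dots,B_{r-1},\Delta)\mapsto(C,G_k)$ is a bijection of $\prod_j\Z_{m_j}\times\Z_{m_\Lambda}$. Thus, $(C,G_k)$ is conditionally uniform on this set. The distribution of $(C,V_k)$ is therefore determined by that of $(y_k,\Lambda)$, and \eqref{E2} follows from \eqref{C2}.

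Now let $E\le(M+1)^2$. Take $r$ to be the least power of two with $r\ge L$, and $b$ to be the least power of two with $b\ge2+3r\sqrt E\ln E$. Then, $2\le r<2L$, and $h$ is a power of two. Since $\ln E\le2L$,
\[
\tfrac12\log E\le\log h\le\tfrac12\log E+O(\log L).
\]
Let $s\ge0$ be least such that $h$ times the product of the first $s$ odd primes is at least $M+1$. We have $s\le r$, because $3^r\ge M+1$. Let $m_0,\dots,m_{s-1}$ be these primes, and let the remaining $m_j$ be $1$. By Chebyshev's bound, $\bar m=\max_jm_j=O(r\log r)$. We can take $\cv=\Z_h\times\Z_r\times\{0,\dots,\bar m-1\}$. By the minimality of $s$,
\[
|\cc|=\prod_jm_j\le\max\{1,\ \bar m(M+1)/h\}.
\]
Together with $m=h|\cc|$ and $\frac12\log E\le L$, these estimates give \eqref{sizes}.

Substituting \eqref{sizes} in \eqref{redcost} gives the upper bound in \eqref{mainformula}. The term $\gamma_\mu\log m=O(NL)$ is absorbed in the error term, because $L\le M$. If $E>(M+1)^2$, apply \eqref{redcost} to the basic encoding of Remark~\ref{rem:basic} instead.
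\end{Proof}

\medskip
For the lower bounds, fix any PMA scheme. For $c\in\{0,\dots,M\}$, define a distribution $P_c$ of $(\theta,Q,A)$ as follows. Fix $v\in\{0,1\}^M$ of weight $c$. Draw $k$ uniformly, set $\theta=k$, and draw $(Q,A)$ from its conditional distribution given $\theta=k$ and $X^k=v$. These conditioning events have positive probability by \eqref{prior}. By \eqref{blind}, $P_c$ does not depend on the choice of $v$. By \eqref{correct}, the decoder outputs $c$ with probability one under $P_c$.

\begin{lemma}\label{lem:switch}
In a PMA scheme of either type, and for each $i$, the distribution of $(\theta,A_i)$ under every $P_c$ equals its distribution in the original system.
\end{lemma}

\begin{Proof}
Given $\theta=k$ and $X^k=v$, the distribution of $A_i$ depends on $v$ only through $v_i$. In type I, this follows from the independence of the parties' data. In type II, it follows from that independence and the first condition in \eqref{sec2}. Since $M\ge2$, there are two vectors of weight one, one with $v_i=0$ and one with $v_i=1$. By \eqref{blind}, they give the same distribution. Hence, the distribution does not depend on $v$ at all.
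\end{Proof}

\medskip
In the next two lemmas, the scheme is of type I, a party $i$ is fixed, and
\[
W_\cj=(\theta,Q,A_{-i},A_{i\cj}).
\]

\begin{lemma}\label{lem:tv}
If $|\cj|\le Y$, then $W_\cj$ has the same distribution under all $P_c$. If $|\cj|\le\mu$, then for $0\le c<M$, its distributions under $P_c$ and $P_{c+1}$ are at total variation distance at most $\sqrt{D_i/(pE)}$.
\end{lemma}

\begin{Proof}
Let $|\cj|\le\mu$ and put $\Theta=(Q_{i\cj},A_{i\cj},S)$. By \eqref{coll} or \eqref{eve}, $Q_{i\cj}$ is independent of $\theta$. Hence, $(X_i,\Theta)$ is independent of $\theta$. Let $\delta_k$ be the total variation distance between the distributions of $\Theta$ given $X_{ik}=0$ and given $X_{ik}=1$.

Realize $P_c$ by a vector $v$ with $v_i=0$, and $P_{c+1}$ by the same vector with $v_i$ changed to $1$. Given $\theta=k$, the variable $W_\cj$ can be generated from $\Theta$ as follows. Draw the remaining queries given $\theta=k$ and $Q_{i\cj}$. Draw the data of the other parties given their entries of $v$, and draw their private randomness. Compute $A_{-i}$ from these and $S$. This channel does not depend on $v_i$. Therefore, the distance between the two distributions of $W_\cj$ is at most $\frac1E\sum_k\delta_k$.

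If $|\cj|\le Y$, then \eqref{eve} with $Z=X_i$ shows that $\Theta$ is independent of $X_i$. Thus, every $\delta_k$ is zero, which proves the first claim.

In general, the two conditional distributions of $\Theta$ are at distances $p_k\delta_k$ and $(1-p_k)\delta_k$ from its unconditional distribution. Pinsker's inequality gives
\[
I(X_{ik};\Theta)\ge\frac{2}{\ln2}\,p_k(1-p_k)\delta_k^2\ge p\,\delta_k^2.
\]
The bits of $X_i$ are independent, and $X_i$ is independent of $(Q_{i\cj},S)$. Hence,
\[
p\sum_k\delta_k^2\le\sum_kI(X_{ik};\Theta)\le I(X_i;\Theta)=I(X_i;A_{i\cj}|Q_{i\cj},S)\le H(A_{i\cj})=H(A_{i\cj}|\theta)\le D_i.
\]
The second claim now follows from the Cauchy--Schwarz inequality.
\end{Proof}

\begin{lemma}\label{lem:conv}
Let $\varepsilon=\sqrt{NL/(pE)}$ and $\log^+u=\max(0,\log u)$. For every integer $1\le d\le M+1$,
\begin{align}
D_i\ge\gamma_Y\log\Big\lfloor\frac{M+1}{d}\Big\rfloor+\gamma_\mu\log^+\frac{d}{1+d\varepsilon}.\label{conv}
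\end{align}
\end{lemma}

\begin{Proof}
The right side is at most $\gamma_\mu L\le NL$, so we may assume that $D_i\le NL$. The distance in Lemma~\ref{lem:tv} is then at most $\varepsilon$.

Put $n=\lfloor(M+1)/d\rfloor$. Draw $\Xi$ uniformly from $\{0,\dots,nd-1\}$, and draw $(\theta,Q,A)$ from $P_\Xi$. Let $\Gamma=\lfloor\Xi/d\rfloor$ be the index of the block of $d$ consecutive counts that contains $\Xi$. All entropies below refer to this experiment. The variables $\Xi$ and $\Gamma$ are functions of $(\theta,Q,A)$. For $0\le t\le N$, define
\[
F(t)=\binom Nt^{-1}\sum_{|\cj|=t}H(A_i|W_\cj),\qquad\tilde F(t)=\binom Nt^{-1}\sum_{|\cj|=t}H(A_i|W_\cj,\Gamma).
\]
The difference $F(t)-F(t+1)$ is the average of $H(A_{ij}|W_\cj)$ over $|\cj|=t$ and $j\notin\cj$. It is nonincreasing in $t$, because conditioning reduces entropy. Since $F(N)=0$, the ratio $F(t)/(N-t)$ is the mean of the last $N-t$ differences, and so it is nonincreasing as well. The same holds for $\tilde F$. By Lemma~\ref{lem:switch}, $F(0)\le H(A_i|\theta)\le D_i$. Therefore,
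\begin{align}
D_i\ge\gamma_YF(Y),\qquad\gamma_Y\tilde F(Y)\ge\gamma_\mu\tilde F(\mu).\label{han}
\end{align}

If $|\cj|=Y$, then $\Gamma$ is independent of $W_\cj$ by Lemma~\ref{lem:tv}, and it is a function of $(W_\cj,A_i)$. Thus,
\begin{align}
F(Y)=\log n+\tilde F(Y).\label{coarse}
\end{align}

Now let $|\cj|=\mu$, and write $P_c(w)$ for the probability of $W_\cj=w$ under $P_c$. For a block $\{a,\dots,a+d-1\}$, Lemma~\ref{lem:tv} gives
\[
\sum_w\max_{a\le c<a+d}P_c(w)\le\sum_w\Big(P_a(w)+\sum_{c=a}^{a+d-2}\big(P_{c+1}(w)-P_c(w)\big)^+\Big)\le1+d\varepsilon.
\]
Hence, the best probability of guessing $\Xi$ from $(W_\cj,\Gamma)$ is at most $(1+d\varepsilon)/d$. Conditional entropy is nonnegative, and by Jensen's inequality it is at least minus the logarithm of this probability. Since $\Xi$ is a function of $(W_\cj,A_i)$, we have $H(A_i|W_\cj,\Gamma)\ge H(\Xi|W_\cj,\Gamma)$, and so
\begin{align}
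\tilde F(\mu)\ge\log^+\frac{d}{1+d\varepsilon}.\label{fine}
\end{align}
Combining \eqref{han}, \eqref{coarse} and \eqref{fine} proves \eqref{conv}.
\end{Proof}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}:}
We have $D^*_{\text{PMA-I}}\le D^*_{\text{SPMA-I}}$, and Lemma~\ref{lem:split} gives the upper bound. For the lower bound, take $d=\min\{M+1,\lceil\sqrt E\rceil\}$ in \eqref{conv}. Then, $d\varepsilon\le2\sqrt{NL/p}$, $\log d\ge\min\{L,\frac12\log E\}$, and $\lfloor(M+1)/d\rfloor\ge(M+1)/(2d)$. Thus,
\[
D_i\ge\gamma_YL+(\gamma_\mu-\gamma_Y)\min\Big\{L,\frac12\log E\Big\}-\gamma_Y-\gamma_\mu\log\big(1+2\sqrt{NL/p}\big).
\]
Summing over $i$ gives the lower bound in \eqref{mainformula}. $\blacksquare$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:finite}:}
With the basic encoding, the user makes one retrieval with threshold $\mu$ from each party, from an alphabet of size $M+1$. The lengths in Lemma~\ref{lem:ret} give \eqref{finup}. They also give the upper bound $M\gamma_\mu L$ in the two special cases. Taking $d=1$ and $d=M+1$ in \eqref{conv} gives \eqref{finlow}. The last two claims follow because $\gamma_Y=\gamma_\mu$ when $Y\ge T$, and $\varepsilon\to0$ as $E\to\infty$. $\blacksquare$

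\begin{lemma}\label{lem:two}
The scheme of Section~\ref{sec:scheme2} is an SPMA type II scheme with $D\le n\log q$.
\end{lemma}

\begin{Proof}
Correctness was shown with the decoder, and there are $n$ answers in $\F_q$. By interpolation, the values of $g_{ku}$ at any $t$ of the points $\alpha_s$ are jointly uniform. The same is true of $f_{ku}$ at any $\nu$ of these points, and of $Z$ at any $n-\ell=\nu+t$ of them. Since $t=\max(\nu T,Y)$, the queries to any $T$ parties, or on any $Y$ links, are independent of $\theta$.

The random coefficients are independent of $X$ and of the contribution of party $i$. The output of party $i$ consists of evaluations at no more than $\nu$ points, so it is uniform given $X$ and that contribution. The theorem of \cite{bgw} then gives the first condition in \eqref{sec2}. It also shows that $\Sigma_i$ carries no information about $X$ and the polynomials beyond the input and output of party $i$.

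Consequently, since $\nu+Y\le\nu+t$, the values of $Z$ at any $Y$ databases of other parties are uniform given $\theta$, $Q$, $X$, $\Sigma_i$ and all $f_{ku}$. So are the answers of those databases. The answers on any links of party $i$ itself are functions of their queries and $\Sigma_i$. As $Q_{\mathcal{Y}}$ is independent of $(\theta,X,\Sigma_i)$, the second condition in \eqref{sec2} follows.

Finally, given $(\theta,Q,X)$, the polynomial $\Phi$ is uniform among the polynomials of degree less than $n$ with $\Phi(\beta_u)=\kappa_{\theta u}$ for all $u$. This distribution depends only on $\kappa$, which proves \eqref{sym}.
\end{Proof}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:two}:}
Lemma~\ref{lem:two} gives the upper bound. For the lower bound, draw $\Xi$ uniformly from $\{0,\dots,M\}$ and $(\theta,Q,A)$ from $P_\Xi$. The variable $\Xi$ is independent of $(\theta,Q)$ and is determined by $(\theta,Q,A)$. By Lemma~\ref{lem:switch},
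\[
L=H(\Xi|\theta,Q)\le H(A|\theta)\le\sum_{i,j}H(A_{ij}|\theta)=D.
\]
For the asymptotic statement, take $\nu=1$, so that $t=\max(T,Y)$. Let $q$ be the least power of two with $q\ge2L+t+3$, and let $\ell=\lceil L/\log q\rceil\le L+1$. Then, $n+\ell\le q$, and $n\le L+t+2\le M$ for large $M$. The download is $n\log q\le L+(t+2)\log q=L+O(\log L)$. $\blacksquare$

\end{document}
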